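# The Memory Cost of Adversarial Order in Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite wiptap channels on which the eavesdropper's states have prescribed frequencies and are ordered by an adversary before the transmission. Hänggi, Méndez Veiga and Wang showed that, for strongly symmetric states, this choice costs their hashing scheme no rate. We show that it has a price in working memory. When the receiver's channel is fixed and less noisy than every state, we determine the secrecy capacity with $\sigma n$ bits of memory over $n$ channel uses, for every $\sigma>0$. The converse holds for all schemes, even if only one honest party is restricted. It is matched by an explicit quasi-linear-time scheme that restricts both parties, needs no shared seed and protects arbitrary messages. If the channels are also symmetric, the memory needed per channel use to reach the full capacity is exactly the mean absolute deviation of the states' capacities from their median. Under a stronger ordering assumption, we also determine the trade-off for a seeded sender that reads its message once, when the states affect the receiver too.

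## 1 The Wiretap Channel with Adversarial Order

In wiretap coding, a sender uses channel noise to hide a message from an eavesdropper while a receiver decodes it. The best possible rate on memoryless channels was found by Wyner [19] and by Csiszár and Körner [4]. Explicit schemes combine an error-correcting code with the inverse of a hash function [3,13].

The eavesdropper may have some control over the noise. In the wiretap channel II [15], she selects which symbols to read. More generally, each channel use has a *state*, the frequencies of the states are prescribed, and she arranges them as she likes. Goldfeld, Cuff and Permuter [9] determined the secrecy capacity of this model. Hänggi, Méndez Veiga and Wang [11, Theorem 4] analyzed hashing schemes for it and obtained a rate that does not depend on the order.

These results allow a single code to cover the whole period over which the frequencies are prescribed. That period can be much longer than anything a device can store. For independently drawn states this does not matter, since one can use many short blocks. An adversary, however, can spend her best states on one short block. This raises the question of how much the honest parties must remember for the order to become harmless.

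Two lines of earlier work are close to this question. Lafourcade and Vardy [14] bound the trellis complexity of a block code by cutting it into sections. For perfectly secret linear codes on the noiseless wiretap channel II, their inequality and the Singleton bound give the corresponding case of our converse. Bar-Yossef, Reingold, Shaltiel and Trevisan [1] prove space lower bounds for streaming extractors and codes. We borrow the idea of cutting from these works. Key buffers have also been used to average out *random* fading [10]. To our knowledge, the trade-off between memory and secrecy rate under adversarial order has not been determined before.

### 1.1 Our Contribution

The answer is simplest for symmetric channels. Let the receiver's channel have capacity $C_R$ and be less noisy than every state. Let $\overline C_k$ be the mean capacity of the best $1/k$ fraction of the eavesdropper's states. With $\sigma n$ bits of memory, the secrecy capacity is

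$$C(\sigma)=\min_{k=1,2,\dots}\big[(k-1)\sigma+C_R-\overline C_k\big].\tag{1}$$

The term $k=1$ is the rate of [11]. The other terms come from cutting the transmission into $k$ windows. Each window must withstand the best $1/k$ fraction of the states, and only $\sigma n$ bits cross each cut.

Throughout, alphabets are finite and the state sequence is fixed before the transmission. We prove the following.

- **A converse for all schemes.** It holds for any fixed receiver channel, a free shared seed and weak secrecy, if either party has bounded memory (Theorem 1).
- **An explicit scheme.** It adds registers to Toeplitz hashing, runs in time $n\,\mathrm{polylog}(n)$ and needs no symmetry (Theorem 2).
- **The exact trade-off.** The two bounds agree if the receiver's channel is less noisy than every state. This also gives the least memory that allows the full capacity (Theorem 3).
- **States that affect the receiver.** Under Condition 2, we find the capacity for a seeded read-once sender and an unrestricted receiver (Theorem 4). The codes in this part are not explicit.

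**Outline:** Section 2 sets up the model. Section 3 proves the converse, and Section 4 gives the scheme and evaluates examples. Section 5 lets the states affect the receiver. Section 6 lists open questions.

## 2 Background and Previous Results

### 2.1 Notation

Logarithms are binary, $h$ is the binary entropy function, $x^+=\max(x,0)$, and $d(\cdot,\cdot)$ is the variational distance. We write $Y_I$ for the symbols of $Y$ at the positions in $I$. Asymptotic notation refers to $n\to\infty$ with the channels and all auxiliary constants fixed.

### 2.2 Channels and States

The receiver's channel $ChR\colon\mathcal X\to\mathcal Y$ is memoryless. In state $q$, the eavesdropper's channel is $ChA_q\colon\mathcal X\to\mathcal Z$. There are finitely many states, with frequencies $f_q>0$. Given the inputs and states, the channel uses are independent.

**Definition 1.** Fix integers $n_q$ with $\sum_q n_q=n$ and $|n_q-nf_q|\le1$. A state sequence is *admissible* if every $q$ occurs $n_q$ times.

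The adversary knows the scheme and picks an admissible sequence, independently of the seed and of all coins. The state distributions she can afford on a $1/k$ fraction of the positions are

$$\Pi_k=\{\text{distributions }\pi:\ \pi_q\le kf_q\text{ for all }q\}.$$

Thus $\Pi_1=\{f\}$, and $\Pi_k$ contains every distribution once $k\ge k_0:=\lceil1/\min_qf_q\rceil$. All minima over $k$ below range over positive integers and are attained at some $k\le k_0$.

Let $I_R(P)$ and $I_q(P)$ be the mutual informations of $ChR$ and $ChA_q$ for the input distribution $P$. For a joint distribution $P_{UX}$, put

$$\Delta_\pi(P_{UX})=I(U;Y)-\sum_q\pi_qI(U;Z_q),$$

where $Y=ChR(X)$ and $Z_q=ChA_q(X)$. We write $\Delta_\pi(P)$ when $U=X\sim P$, and $\Delta_q$ when $\pi$ is the point mass at $q$.

**Condition 1.** The receiver's channel is *less noisy* than every state: $\Delta_q(P_{UX})\ge0$ for all $q$ and $P_{UX}$.

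This holds, for example, if every $ChA_q$ is a degraded version of $ChR$. The chain rule gives $\Delta_\pi(P_{UX})=\Delta_\pi(P_X)-\mathbf E\,\Delta_\pi(P_{X|U})$. Hence Condition 1 implies that

$$\Delta_\pi(P)\text{ is concave in }P,\qquad\Delta_\pi(P_{UX})\le\Delta_\pi(P_X).\tag{2}$$

### 2.3 Modelling Schemes with Bounded Memory

The message $M$ has $\ell$ bits. The honest parties may share a random seed $S$, independent of $M$. The eavesdropper receives $S$ together with her channel outputs.

**Definition 2.** A *sender with memory $s$* starts in a fixed configuration and keeps at most $s$ bits between channel uses. It computes $X_i$ and its next configuration from the current configuration, $i$, $M$, $S$ and fresh coins.

A *receiver with memory $s$* also starts in a fixed configuration and keeps at most $s$ bits. From these, $i$, $Y_i$ and $S$, it computes its next configuration and appends a possibly empty string to a write-only tape. The final content of the tape is its estimate of $M$.

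This model is generous: computation, the seed and the sender's access to the message are free. The explicit scheme of Section 4 will need none of these allowances.

**Definition 3.** A rate $R$ is *achievable* if there are schemes with $\ell/n\to R$ such that, for uniform $M$ and uniformly over admissible sequences, the decoding error tends to zero and $I(M;Z|S)=o(n)$. For $\sigma>0$, let $C(\sigma)$ be the supremum of the rates achievable with memory $\sigma n$.

The restriction may be placed on the sender, on the receiver or on both. Sections 3 and 4 apply to all three versions.

Our constructions meet the stronger requirements of [11]. These concern the largest decoding error $\epsilon^{mt}_{cor}$ over all messages, and the largest distance $\epsilon^{mt}_{sec}$ between the distributions of $(Z,S)$ for two messages. Both are maximized over admissible sequences. If both vanish, Definition 3 is met, by continuity of conditional entropy.

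### 2.4 Hash Functions and Codes

We use three standard facts.

1. If $T$ is a uniform binary Toeplitz matrix and $o$ is an independent uniform vector, the values of $u\mapsto Tu+o$ are uniform and pairwise independent.
2. The uniform distribution on the length-$b$ sequences of type $P$ is at most $(b+1)^{|\mathcal X|}P^{\otimes b}$ pointwise [5].
3. Let $P$ be rational and $0<\delta<I_R(P)$. For all large multiples $b$ of some constant, there is a length-$b$ code for $\lceil(I_R(P)-\delta)b\rceil$ bits whose codewords have type $P$. It has maximal error $e^{-\Omega(b)}$ on $ChR$, and is encoded and decoded in time $\mathrm{poly}(b)$.

The third fact follows by concatenation [7]. One takes a fixed inner code of constant composition [5] and protects each of its message bits by a high-rate outer code correcting a constant fraction of errors [17].

## 3 Memory Bound

Fix a sequence of schemes as in Definition 3 and an integer $k$. Divide the positions into consecutive windows $I_1,\dots,I_k$ of length at most $\lceil n/k\rceil$. We first show that, up to the memory, the message is accounted for by the individual windows. We then attack each window in a separate experiment.

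### 3.1 Cutting the Transmission

**Lemma 1.** *If the sender has memory $s$ and $Y$ is the output of any memoryless channel on input $X$, then*

$$I(M;Y|S)\le(k-1)s+\sum_jI(M;Y_{I_j}|S).$$

*Proof.* Let $Y^{<j}$ be the outputs before window $j$. Then

$$I(M;Y_{I_j}|Y^{<j},S)\le I(M;Y_{I_j}|S)+I(Y^{<j};Y_{I_j}|M,S).$$

The last term is zero for $j=1$. For $j>1$ it is at most $s$, because $Y^{<j}$ and $Y_{I_j}$ are independent given $M$, $S$ and the sender's configuration at the cut. Sum over $j$. ∎

**Lemma 2.** *If either party has memory $s$, then*

$$\ell\le(k-1)s+\sum_jI(M;Y_{I_j}|S)+o(n).$$

*Proof.* For the sender, combine Lemma 1 with Fano's inequality.

For the receiver, let $O_j$ be the string written during window $j$, truncated to $\ell$ bits. When decoding succeeds, $M=O_1\cdots O_k$. Fano's inequality gives $\ell\le\sum_jH(O_j|S)+o(n)$.

When decoding succeeds, $O_j$ is also determined by $M$ and two indices. With decoding error $\epsilon$, this gives

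$$H(O_j|M)\le1+2\log(\ell+1)+\epsilon(\ell+1)=o(n).$$

Therefore

$$H(O_j|S)=H(O_j|Y_{I_j},S)+I(O_j;Y_{I_j}|S)\le H(O_j|Y_{I_j},S)+I(M;Y_{I_j}|S)+o(n).$$

Finally, $O_j$ is a function of $Y_{I_j}$, $S$ and the configuration at the start of the window. So $H(O_j|Y_{I_j},S)$ is zero for $j=1$ and at most $s$ otherwise. ∎

### 3.2 Attacking One Window

Let $Z^\pi$ be the output of the memoryless channel that draws $q\sim\pi$ and returns $(q,ChA_q(x))$.

**Lemma 3.** *Let $\pi\in\Pi_k$ and $|I|\le\lceil n/k\rceil$, and draw the states on $I$ independently from $\pi$. After an expected $O(\sqrt n)$ changes, they extend to an admissible sequence whose part outside $I$ depends only on the state counts inside $I$. Consequently, $I(M;Z^\pi_I|S)=o(n)$.*

*Proof.* The number of occurrences of $q$ has mean at most $n_q+2$ and variance at most $n$. Its expected excess over $n_q$ is thus $O(\sqrt n)$. Replace the excess occurrences by states whose quota is not exhausted. Then place the remaining states outside $I$ in sorted order.

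Condition on the drawn states, which are independent of $(M,S)$. The outputs at unchanged positions are part of an admissible view, so they carry $o(n)$ bits about $M$. Each other position adds at most $\log|\mathcal Z|$ bits. ∎

The next step is the usual wiretap single-letterization [4].

**Lemma 4.** *For every window $I$ and every $\pi$,*

$$I(M;Y_I|S)-I(M;Z^\pi_I|S)\le|I|\max_{P_{UX}}\Delta_\pi(P_{UX}).$$

*Under Condition 1, the right side can be replaced by $\sum_{i\in I}\Delta_\pi(P_{X_i})$.*

*Proof.* Let $D_i=(S,Y_{<i},Z^\pi_{>i})$, with indices restricted to $I$. Exchanging one output at a time writes the left side as

$$\sum_{i\in I}\big[I(M;Y_i|D_i)-I(M;Z^\pi_i|D_i)\big]=\sum_{i\in I}\mathbf E\,\Delta_\pi(P_{MX_i|D_i}).$$

This proves the first claim. The second follows from (2). ∎

### 3.3 A General Bound

**Theorem 1.** *For all finite channels as in Section 2.2 and all $\sigma>0$,*

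$$C(\sigma)\le\min_k\Big[(k-1)\sigma+\min_{\pi\in\Pi_k}\max_{P_{UX}}\Delta_\pi(P_{UX})\Big].$$

*Under Condition 1,*

$$C(\sigma)\le\max_P\min_k\Big[(k-1)\sigma+\min_{\pi\in\Pi_k}\Delta_\pi(P)\Big].$$

*Proof.* Fix $k$ and $\pi\in\Pi_k$, and apply Lemmas 3 and 4 to each term in Lemma 2. This gives the first bound.

Under Condition 1, concavity gives $\ell/n\le(k-1)\sigma+\Delta_\pi(\bar P_n)+o(1)$, where $\bar P_n=\frac1n\sum_iP_{X_i}$. The distribution $\bar P_n$ depends on neither $k$ nor $\pi$. Passing to a convergent subsequence proves the second bound. ∎

### 3.4 Example: Reusing a Seed over Many Blocks

Protocol 2 of [11] amortizes its seed over $t$ separately encoded blocks. Its sender stores only the seed and one block, which is a vanishing fraction of the transmission as $t\to\infty$.

Suppose that the frequencies are prescribed only over the whole transmission. In Theorem 1, take $k=k_0$, let $\pi$ be a point mass and let $\sigma\to0$. The rate is then at most the secrecy capacity against the most harmful single state, however rare that state is. No other scheme with sublinear memory does better. This is consistent with [11, Theorem 4], where the frequencies are prescribed within a block.

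## 4 Achievable Rate

The honest parties will keep a common register. It absorbs fresh randomness sent over the channel and produces pads for the message, like the entropy pool of a random number generator [2,6]. Here the parties do not know when the register is secret. They must therefore send the message on a schedule that is safe for every order.

### 4.1 Hashing with a Register

Consider a process with $B$ steps and an $s$-bit register, initially $w_0=0$. In step $t$, draw a uniform string $r_t$ of $\lambda_t$ bits and compute

$$(w_t,y_t)=H_t(w_{t-1},r_t).$$

The $H_t$ are independent random functions with pairwise independent values. Each value of $H_t$ consists of a uniform $s$-bit string and an independent sample from a distribution $\mu_t$. Step $t$ is *idle* if $\mu_t$ is a point mass.

The pair $v_t=(r_t,y_t)$ is sent through a channel $K_t$. Let $Q_t$ be the output distribution when $r_t$ is uniform and $y_t\sim\mu_t$ is independent of it. For this input and a threshold $\gamma_t$, let

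$$\tau_t=\Pr\big[K_t(z|v)>2^{\gamma_t}Q_t(z)\big],\qquad\tau=\sum_t\tau_t,\qquad\theta_t=2^{\gamma_t-\lambda_t}.$$

The next lemma combines the truncated second-moment method for resolvability [12] with the analysis of merging paths in random trellis codes [8].

**Lemma 5.** *Suppose that for every non-idle step $t$,*

$$\prod_{u=1}^t\theta_u\le\varepsilon\qquad\text{and}\qquad2^{-s}\prod_{u=a}^t\theta_u\le\varepsilon\quad(2\le a\le t).\tag{3}$$

*Let $P_H$ be the joint output distribution for given $H_1,\dots,H_B$, and let $Q=\bigotimes_tQ_t$. Then*

$$2\,\mathbf E\,d(P_H,Q)\le\tau+\sqrt{e^{B^2\varepsilon}-1+2\tau}.$$

*Proof.* Obtain $\tilde K_t$ from $K_t$ by setting the entries above $2^{\gamma_t}Q_t(z)$ to zero. Let $\tilde P_H\le P_H$ be the resulting output measure. Its expected mass is at least $1-\tau$. Define

$$\kappa_t(v,v')=\sum_z\frac{\tilde K_t(z|v)\tilde K_t(z|v')}{Q_t(z)}.$$

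We have $\kappa_t(v,v)\le2^{\gamma_t}$. For independent $v,v'$ drawn from the input distribution that defines $Q_t$, we have $\mathbf E\,\kappa_t(v,v')\le1$.

Run the process twice, with the same functions and independent strings $r_t,r'_t$. Put

$$T_t=\mathbf E\prod_{u\le t}\kappa_u(v_u,v_u'),\qquad e_t=\mathbf E\Big[\mathbf 1[w_t=w'_t]\prod_{u\le t}\kappa_u(v_u,v_u')\Big].$$

Then $T_0=e_0=1$ and $T_B=\mathbf E\sum_z\tilde P_H(z)^2/Q(z)$. Condition on the first $t-1$ steps. There are two cases.

- *The arguments of $H_t$ differ.* Its two values are then independent. This case contributes at most $1$ to the expectation of $\kappa_t$. The new registers agree with probability $2^{-s}$, independently of $\kappa_t$.
- *The arguments coincide.* This requires $w_{t-1}=w'_{t-1}$ and then has probability $2^{-\lambda_t}$. It contributes at most $\theta_t$, and the new registers agree.

It follows that

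$$e_t\le2^{-s}T_{t-1}+\theta_te_{t-1},\qquad T_t\le T_{t-1}+\theta_te_{t-1}.$$

In an idle step, $v_t$ and $v'_t$ are independent of each other and of the past, so $T_t\le T_{t-1}$. In a non-idle step, unrolling the first recursion and using (3) gives

$$\theta_te_{t-1}\le\prod_{u=1}^t\theta_u+\sum_{a=2}^tT_{a-2}\,2^{-s}\prod_{u=a}^t\theta_u\le B\varepsilon\max_{u<t}T_u.$$

Hence $T_B\le(1+B\varepsilon)^B\le e^{B^2\varepsilon}$, and

$$\mathbf E\sum_z\frac{(\tilde P_H(z)-Q(z))^2}{Q(z)}\le e^{B^2\varepsilon}-1+2\tau.$$

Apply the Cauchy–Schwarz inequality and add back the removed mass. ∎

### 4.2 Scheduling the Message

Condition (3) limits how much message each time interval may carry. The following lemma provides a schedule that respects all these limits together. In our application, $G(x)$ is the least secret entropy the channel supplies in an interval of relative length $x$.

**Lemma 6.** *Let $G\colon[0,1]\to\mathbb R$ be convex, with $G(0)=0$, and linear on $[0,1/k_0]$. For $\sigma>0$, define*

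$$G^\sigma(x)=\min_k\big[(k-1)\sigma+kG(x/k)\big].$$

*Then $G^\sigma(0)=0$, $G^\sigma\le G$, and*

$$G^\sigma(y)-G^\sigma(x)\le\sigma+G(y-x)\qquad(x\le y).$$

*Every upper or lower bound on the slopes of $G$ also holds for $G^\sigma$. Moreover, $G^\sigma(1)$ is continuous in $\sigma$.*

*Proof.* The first two claims follow by considering $k=1$. If $k$ attains the minimum at $x$, use $k+1$ at $y$, together with Jensen's inequality

$$(k+1)G\big(y/(k+1)\big)\le kG(x/k)+G(y-x).$$

Slope bounds pass from $G$ to each function $kG(x/k)$, and then to the minimum. Continuity holds because only $k\le k_0$ matters. ∎

### 4.3 The Scheme

Hashing one register of $\sigma n$ bits would need a long seed. We instead use many short registers with the same hash functions. Random shifts give each register a representative sample of the states, in the spirit of scrambling adversarial errors [18].

Fix a rational input distribution $P$ and put $c=I_R(P)$ and $g_q=c-I_q(P)$. Define

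$$G_0(x)=\min\Big\{\sum_qy_qg_q:\ 0\le y_q\le f_q,\ \sum_qy_q=x\Big\},\qquad G=G_0^+.$$

The function $G$ satisfies the assumptions of Lemma 6 and has slopes in $[0,c]$. Also,

$$kG(1/k)=\Big(\min_{\pi\in\Pi_k}\Delta_\pi(P)\Big)^+.\tag{4}$$

Choose a small $\delta>0$. Take a code from Section 2.4 with length $b=\Theta(\log^2n)$ and $D=\lceil(c-\delta)b\rceil$ message bits. Set

$$N=b^2,\qquad\sigma'=\sigma-6\delta,\qquad s=\lceil(\sigma'+5\delta)N\rceil,\qquad A(x)=\big(G^{\sigma'}(x)-5\delta\big)^+,$$

$$\ell_t=\min\Big\{D,\ \Big\lfloor N\Big(A\big(\tfrac tb\big)-A\big(\tfrac{t-1}b\big)\Big)\Big\rfloor\Big\}\qquad(1\le t\le b).$$

After a preamble of $O(b^3)$ channel uses, there are $b$ rounds. Each round consists of $L$ consecutive *frames* of $b$ channel uses. We take $L$ as large as possible, so $LN=n-o(n)$. Leftover positions carry a fixed symbol.

**Protocol 1 (Wiretap scheme with registers).**

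1. The sender draws a uniform seed. It consists of shifts $\varphi_1,\dots,\varphi_b\in\mathbb Z/L$, a permutation $\psi$ of $b$ positions, and affine Toeplitz maps $F_t\colon\{0,1\}^{s+D-\ell_t}\to\{0,1\}^{s+\ell_t}$ for $1\le t\le b$.
2. The sender transmits these $O(b^3)$ bits in the preamble, using the code. Both parties set $L$ registers of $s$ bits to zero.
3. In frame $j$ of round $t$, let $w$ be the content of register $j+\varphi_t \bmod L$.
   - The sender draws $r\in\{0,1\}^{D-\ell_t}$ uniformly and computes $(w',\mathit{pad})=F_t(w,r)$.
   - It reads the next $\ell_t$ message bits $m$, encodes $(r,m\oplus\mathit{pad})$ and sends the codeword permuted by $\psi$.
   - The receiver undoes $\psi$, decodes, computes $F_t(w,r)$ and outputs $m$.
   - Both parties overwrite the register with $w'$.

Without the register and the additive offset, the map $m\mapsto(r,m\oplus\mathit{pad})$ is the modified Toeplitz inverter used in [11]. The use of an offset to protect arbitrary messages follows [13]. Sending the seed first is harmless here, because the state sequence is already fixed.

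**Theorem 2.** *For all finite channels as in Section 2.2, all $\sigma>0$, all $P_{UX}$ and all*

$$0<R<\min_k\Big[(k-1)\sigma+\Big(\min_{\pi\in\Pi_k}\Delta_\pi(P_{UX})\Big)^+\Big],$$

*there is, for large $n$, an unseeded scheme of rate at least $R$ with $\epsilon^{mt}_{cor},\epsilon^{mt}_{sec}\le e^{-\Omega(\log^2n)}$. Each party reads its input once, runs in time $n\,\mathrm{polylog}(n)$ and uses at most $\sigma n$ bits of space in total.*

*Proof.* By continuity, we may take $P_U$ rational and $P_{X|U}$ dyadic. The sender can simulate $P_{X|U}$ symbol by symbol. Absorbing it into the channels, we may assume $U=X\sim P$. We use Protocol 1.

*Resources and correctness.* The registers occupy $Ls\le(\sigma-\delta)n+o(n)$ bits. The seed, the counters and the work on one frame need $\mathrm{poly}(b)$ space, and each frame takes $\mathrm{poly}(b)$ time. All codewords are decoded correctly except with probability $ne^{-\Omega(b)}$.

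*Rate.* The slopes of $A$ lie in $[0,c]$. So the rounding and the cap in $\ell_t$ lose at most $\delta b+1$ bits, and the rate is at least $G^{\sigma'}(1)-6\delta-o(1)$. By (4) and Lemma 6, this exceeds $R$ for small $\delta$.

*The states seen by one register.* Fix an admissible sequence, a message and a register. Let $\Gamma_t$ be the sum of $g_{q_i}$ over the frame that uses this register in round $t$. Over the choice of the shifts, the $\Gamma_t$ are independent and of size $O(b)$.

Let $J$ be an interval of rounds. These rounds occupy a fraction $|J|/b-o(1)$ of all positions, and each of their frames uses our register with probability $1/L$. Thus

$$\mathbf E\sum_{t\in J}\Gamma_t\ge N\big(G_0(|J|/b)-o(1)\big).$$

By Hoeffding's inequality and a union bound, except with probability $e^{-\Omega(b)}$,

$$\sum_{t\in J}\Gamma_t\ge N\big(G_0(|J|/b)-\delta\big)\qquad\text{for all intervals }J.\tag{5}$$

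*Applying Lemma 5.* Fix shifts satisfying (5), and fix $\psi$. The register follows the process of Section 4.1 with $B=b$ and $\lambda_t=D-\ell_t$. Here $\mu_t$ is uniform on $\ell_t$ bits, and $K_t$ consists of the code, the permutation and the eavesdropper's channel on the frame. The distributions $Q_t$ do not depend on the message. Choose

$$\gamma_t=\min\Big\{D,\ \sum_{i\in\text{frame}}I_{q_i}(P)+2\delta b\Big\}.$$

Then $D-\gamma_t\ge(\Gamma_t-3\delta b)^+$. By (5), $\sum_{t\in J}(D-\gamma_t)\ge N(G(|J|/b)-4\delta)$, and so

$$\sum_{t\in J}\log\theta_t\le\sum_{t\in J}\ell_t-N\big(G(|J|/b)-4\delta\big).\tag{6}$$

Suppose $J=\{1,\dots,t\}$ with $\ell_t>0$. Then $A(t/b)>0$, so $\sum_{u\in J}\ell_u\le N(G(t/b)-5\delta)$, and (6) is at most $-\delta N$. For any other interval, Lemma 6 gives $\sum_{u\in J}\ell_u\le N(\sigma'+G(|J|/b))$, and (6) is at most $s-\delta N$. Hence (3) holds with $\varepsilon=2^{-\delta N}$.

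*The truncated mass.* If $\gamma_t=D$, then $\tau_t=0$, since $K_t(z|v)\le2^DQ_t(z)$ always. Otherwise, let $Q_t^*$ be the output distribution of the frame for i.i.d. inputs from $P$. Then

$$\tau_t\le\Pr\big[K_t(z|v)>2^{\gamma_t-\delta b}Q^*_t(z)\big]+\Pr\big[Q^*_t(z)>2^{\delta b}Q_t(z)\big].$$

The second term is at most $2^{-\delta b}$, because $z\sim Q_t$. Averaged over $\psi$, the transmitted word is uniform on its type class. By Fact 2 of Section 2.4 and Hoeffding's inequality, the first term therefore has mean $e^{-\Omega(b)}$.

*Conclusion.* The bound of Lemma 5 is concave in $\tau$. On average over the seed, the outputs belonging to one register are thus $e^{-\Omega(b)}$-close to a distribution that does not depend on the message. Given the seed and the message, different registers produce independent outputs, so their distances add up to at most $Le^{-\Omega(b)}$. The preamble depends only on the seed. The triangle inequality now bounds $\epsilon^{mt}_{sec}$. ∎

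### 4.4 The Exact Trade-off

**Theorem 3.** *Under Condition 1, for every $\sigma>0$,*

$$C(\sigma)=\max_P\min_k\Big[(k-1)\sigma+\min_{\pi\in\Pi_k}\Delta_\pi(P)\Big],$$

*whether the sender, the receiver or both are restricted. This equals the unrestricted capacity $\max_P\Delta_f(P)$ if and only if some maximizer $P$ of $\Delta_f$ satisfies*

$$\sigma\ge\min_{a\in\mathbb R}\sum_qf_q\,|I_q(P)-a|.\tag{7}$$

*Proof.* The formula combines Theorems 1 and 2.

Fix $P$. Condition 1 gives $G=G_0$. Since $G$ is convex, so is $k\mapsto(k-1)\sigma+kG(1/k)$. Its minimum over the positive integers is attained at $k=1$ exactly when $\sigma\ge G(1)-2G(1/2)$. This difference is the weighted sum of the upper half of the values $g_q$ minus that of the lower half. It equals their mean absolute deviation from a median, which is the right side of (7). ∎

### 4.5 Example: Symmetric States

Let all channels be symmetric, with capacities $C_R$ and $C_q$, and assume Condition 1. The uniform input is a stationary point of $I_R$ and of every $I_q$. It therefore maximizes all the concave functions $\Delta_\pi$, and Theorem 3 becomes (1). In particular, the rate $C_R-\sum_qf_qC_q$ of [11] requires linear memory unless all states have the same capacity.

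For instance, let the receiver have a binary symmetric channel with crossover probability $0.03$. Let the eavesdropper have crossover probabilities $0.2$ and $0.5$, each on half of the positions. To three decimals,

$$C(\sigma)=\min\{0.528+\sigma,\ 0.667\}.$$

The full capacity needs about $0.139$ bits of memory per channel use.

### 4.6 Example: The Wiretap Channel II

Let the eavesdropper read a fraction $\rho\in(0,1)$ of the transmitted bits. With a noiseless receiver channel,

$$C(\sigma)=\min_k\big[(k-1)\sigma+(1-k\rho)^+\big].$$

The rate $1-\rho$ is reached exactly when $\sigma\ge\min(\rho,1-\rho)$. For $\rho=0.3$, we get $C(\sigma)=\min\{3\sigma,\ 0.1+2\sigma,\ 0.7\}$.

Now give the receiver crossover probability $p\in(0,1/2)$, as in [11, Section 3.2]. Condition 1 fails, but the general bounds still apply. Let $C_0(\lambda)=\max_{P_{UX}}[I(U;Y)-\lambda I(U;X)]$. This is positive exactly when $\lambda<(1-2p)^2$ [16, Section 5.1]. Assume $\rho<(1-2p)^2$ and put $K=\lceil(1-2p)^2/\rho\rceil-1$.

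Theorem 1 with $k=K+1$ gives $C(\sigma)\le K\sigma$. Theorem 2 with a maximizer for $C_0(K\rho)$ gives $C(\sigma)\ge\min\{K\sigma,C_0(K\rho)\}$. Hence

$$C(\sigma)=K\sigma\qquad\text{for }\sigma\le C_0(K\rho)/K.$$

If $K=1$, the term $k=1$ completes the picture: $C(\sigma)=\min\{\sigma,C_0(\rho)\}$ for all $\sigma$.

## 5 States That Also Affect the Receiver

Now let state $q$ also select the receiver's channel $ChR_q$. The receiver is not told the states. Write $ChR_\pi=\sum_q\pi_qChR_q$, and let $I_{R,\pi}(P)$ be its mutual information.

In this section the sender is *read-once*. The message lies on a one-way tape, and the head position counts as part of the memory. The sender thus needs memory against bursts of noise as well as bursts of eavesdropping. The receiver is unrestricted and the shared seed is free.

**Condition 2.** Every mixture $ChR_\pi$ is less noisy than every $ChA_q$. In addition, $\min_\pi I_{R,\pi}(P)>\max_qI_q(P)$ for every $P$ of full support.

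**Theorem 4.** *Under Condition 2, the secrecy capacity for a seeded read-once sender with memory $\sigma n$, $\sigma>0$, and an unrestricted receiver is*

$$\max_P\ \min_{j,k\ge1}\Big[(j+k-2)\sigma+\min_{\beta\in\Pi_j}I_{R,\beta}(P)-\max_{\alpha\in\Pi_k}\sum_q\alpha_qI_q(P)\Big].$$

*Proof. Converse.* Fix $\alpha\in\Pi_k$ and $\beta\in\Pi_j$. Lemmas 1 and 3 give

$$I(M;Z^\alpha|S)\le(k-1)\sigma n+o(n).\tag{8}$$

Let $Y^\beta$ be the output of $ChR_\beta$ on all positions. Cut the transmission into $j$ windows. Let $E$ list the sender's configurations at the cuts, and let $M_i$ be the message bits read in window $i$. Unread bits are assigned to the last window. Each window uses fresh message bits and fresh coins. Hence the pairs $(M_i,X_{I_i})$ are independent given $(E,S)$.

Apply the construction of Lemma 3 to window $i$ and $\beta$. Let $Y'$ be the receiver's output under the resulting admissible sequence, and let $T$ be the state counts in the window. Correctness gives $H(M_i|Y',E,S,T)=o(n)$.

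Given $(E,S,T)$, the outputs outside the window are independent of $(M_i,Y'_{I_i})$, so they can be dropped. Inside the window, $Y'$ and $Y^\beta$ can be coupled to differ in $O(\sqrt n)$ places in expectation. Thus $H(Y'_{I_i},T|Y^\beta_{I_i})=o(n)$, and so $H(M_i|Y^\beta_{I_i},E,S)=o(n)$. Summing over $i$ gives

$$H(M|Y^\beta,S)\le H(E)+o(n)\le(j-1)\sigma n+o(n).\tag{9}$$

Combine (8) and (9) with Lemma 4, applied to $ChR_\beta$ on all positions. This yields

$$\ell/n\le(j+k-2)\sigma+I_{R,\beta}(\bar P_n)-\sum_q\alpha_qI_q(\bar P_n)+o(1).$$

Conclude as in Theorem 1.

*Construction.* By continuity, it suffices to treat $P$ of full support. Define

$$G_R(x)=x\min_{\pi:\,x\pi\le f}I_{R,\pi}(P),\qquad G_A(x)=-x\max_{\pi:\,x\pi\le f}\sum_q\pi_qI_q(P).$$

Both functions satisfy the assumptions of Lemma 6. For $G_R$, this uses the convexity of mutual information in the channel. The target rate is $G_R^\sigma(1)+G_A^\sigma(1)$.

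For a small $\delta>0$, put $\sigma'=\sigma-\delta$ and $s=\lceil\sigma'n\rceil$. Use a constant number $B>2\log|\mathcal X|/\delta$ of frames of length $b=n/B$, discarding fewer than $B$ positions if necessary. Frame $t$ takes $a_t$ input bits. Of these, $\lambda_t$ are random and the rest are message bits, where

$$a_t=\Big\lfloor n\Big(G_R^{\sigma'}\big(1-\tfrac{t-1}B\big)-G_R^{\sigma'}\big(1-\tfrac tB\big)\Big)-2\delta b\Big\rfloor,$$

$$\lambda_t=\Big\lceil n\Big(G_A^{\sigma'}\big(\tfrac{t-1}B\big)-G_A^{\sigma'}\big(\tfrac tB\big)\Big)+2\delta b\Big\rceil.$$

The slopes of $G_R$ are at least $\min_\pi I_{R,\pi}(P)$, and those of $G_A$ lie in $[-\max_qI_q(P),0]$. By Lemma 6 and Condition 2, $0\le\lambda_t\le a_t$ for small $\delta$ and large $n$.

The seed contains an independent random table for each frame. The table maps the current $s$-bit register and the $a_t$ input bits to a uniform new register and an independent codeword drawn from $P^{\otimes b}$. The register starts at zero. The sender stores the register, one codeword and its head position, which fits in $\sigma n$ bits. The rate is $G_R^{\sigma'}(1)+G_A^{\sigma'}(1)-4\delta-o(1)$.

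*Secrecy.* Fix a message and an admissible sequence. Apply Lemma 5 with $\mu_t=P^{\otimes b}$ and $\gamma_t=\sum_{i\in\text{frame }t}I_{q_i}(P)+\delta b$. Hoeffding's inequality gives $\tau=e^{-\Omega(n)}$. For an interval $J$ of frames,

$$\sum_J\gamma_t\le-nG_A(|J|/B)+\delta b|J|+O(1),\qquad\sum_J\lambda_t\ge-nG_A(|J|/B)-\sigma'n+2\delta b|J|.$$

By Lemma 6, the term $\sigma'n$ can be omitted if $J$ starts at frame $1$. So (3) holds with $\varepsilon=O(2^{-\delta b})$, and $\epsilon^{mt}_{sec}\to0$.

*Correctness.* Call a sequence of frame inputs a *path*. Consider the frame types $\pi_1,\dots,\pi_B$ of an admissible sequence. There are polynomially many such lists. A path *passes* if, for some list, its codeword in every frame $t$ satisfies

$$\sum_{i\in\text{frame }t}\log\frac{ChR_{\pi_t}(y_i|x_i)}{\sum_xP(x)ChR_{\pi_t}(y_i|x)}\ge b\big(I_{R,\pi_t}(P)-\delta\big).$$

A zero denominator counts as failure. The receiver outputs the message of a passing path.

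For the true path and the true list, the sum has mean $bI_{R,\pi_t}(P)$, and its terms are independent and of size $O(\log n)$. So the true path passes with probability $1-o(1)$.

For a wrong path, let $J$ start at its first wrong input. Let $J$ end at the first frame after which its register agrees with the true one, or at frame $B$ if there is none. Fix $J$, a list of types and one of the at most $2^{\sum_Ja_t}$ choices of inputs on $J$.

Until the registers agree, this path reads table entries that are independent of the true path and of $Y$. By Markov's inequality and convexity, it passes on $J$ with probability at most

$$2^{-b\sum_J(I_{R,\pi_t}(P)-\delta)}\le2^{-nG_R(|J|/B)+\delta b|J|+o(n)}.$$

If $J$ ends before frame $B$, the agreement of the registers costs a further factor $2^{-s}$. Lemma 6 gives

$$\sum_Ja_t\le nG_R(|J|/B)+\sigma'n-2\delta b|J|,$$

where $\sigma'n$ can be omitted if $J$ ends at frame $B$. A union bound over inputs, intervals and lists shows that some wrong path passes with probability at most $2^{-\delta b+o(n)}$. Finally, let $\delta\to0$. ∎

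As an example, take binary symmetric states with crossover probabilities at most $1/2$, all of the receiver's being smaller than all of the eavesdropper's. Condition 2 holds, and the uniform input is optimal by concavity and symmetry. The capacity is $G_R^\sigma(1)+G_A^\sigma(1)$. By the argument for Theorem 3, it reaches its unrestricted value exactly when

$$\sigma\ge\max\big\{G_R(1)-2G_R(1/2),\ G_A(1)-2G_A(1/2)\big\}.$$

The requirements for correctness and for secrecy do not add up, since the same register serves both.

## 6 Conclusion and Outlook

For a fixed receiver channel that is less noisy than every state, we have determined how much secrecy rate each amount of working memory allows under adversarial order. For symmetric channels of this kind, the rate of [11] can be approached with $\sigma n$ bits exactly when $\sigma$ is at least the mean absolute deviation of the states' capacities from their median. Below this threshold no scheme reaches it, and Toeplitz hashing with registers is optimal.

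Several questions remain open. Without Condition 1, we have matched Theorems 1 and 2 only in special cases. Protocol 1 is not proved secure against an adversary who adapts the states during the transmission, although the converse applies to her as well. When the states affect the receiver, we know neither efficient codes attaining Theorem 4 nor the trade-off for a receiver with bounded memory.
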